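\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\w}{\bm{w}}
\newcommand{\ws}{\bm{w}^*}
\newcommand{\wt}{\tilde{\bm{w}}}
\newcommand{\wts}{\tilde{\bm{w}}^*}
\newcommand{\g}{\bm{g}}
\newcommand{\vv}{\bm{v}}
\newcommand{\I}{\bm{I}}
\newcommand{\Hs}{\bm{H}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{\textit{#1}}}

\title{A Short Deterministic Proof of the Error Bound\\
in Certified Unlearning for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

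\begin{abstract}
Certified unlearning calibrates its noise to the distance between an updated
model and a retrained model. For nonconvex losses, Zhang, Dong, Wang and Li
(2024) bound this distance for a damped Newton update with a stochastic inverse
Hessian. Their proof combines a Taylor analysis with a matrix concentration
lemma. We replace both by a one-line induction on the length of the update.
The resulting bound implies theirs with the same constants. It holds for every
draw of the samples and every recursion depth, is independent of the dimension,
and needs no Lipschitz Hessian. The printed theorem omits premises that its
proof uses: stationarity of the two models and a lower bound on the damped
sample Hessians. We assume these explicitly, and give counterexamples showing
that the theorem is false without either. The same induction also handles
nonconvergent training and, with a larger Hessian scale, indefinite samples.
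\end{abstract}

\section{Introduction}
Privacy regulations allow users to withdraw their data, and a model trained on
that data may then have to be changed. Retraining after each request is
expensive. Certified unlearning \citep{guo2020,sekhari2021} instead computes a
cheap estimate of the retrained model and masks the estimation error with noise.
Its central mathematical task is to bound that error.

\citet{zhang2024} carried this program over to deep neural networks. They
confine the parameters to a ball, damp the Hessian, and approximate the Newton
step by the LiSSA recursion of \citet{agarwal2017}. Their main result
(Theorem~3.6; we use the corrected arXiv version throughout) bounds the error of
this update with high probability. Its proof, the only one we know of, first
analyzes the exact Newton step. It then controls the distance from LiSSA to the
exact inverse by a lemma that rests on the matrix Bernstein inequality.

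We show that neither stage is needed. The original and retrained models lie in
the same ball, so it suffices to show that the update is short. Each LiSSA
iteration contracts the current vector and adds a fixed one, so the iterates
never leave a ball of known radius. The triangle inequality finishes the proof
(Theorem~\ref{thm:main}). The contraction estimate is standard, and
\citet{agarwal2017} use it as an input to their concentration argument. Our
observation is that it already yields the whole unlearning bound.

One qualification is necessary. Read literally, the printed theorem is false
(Appendix~\ref{app:examples}), so we do not prove it verbatim. We prove its full
conclusion under the premises on which the published proof relies, and we need
one of them only in a weaker form. We then extend the argument to nonconvergent
training and to indefinite sample Hessians, a case the published proof does not
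reach.

\section{Certified Unlearning}\label{sec:setting}
\head{Preliminary.}
A training set $\D$ of size $n$ is split into an unlearned set $\D_u$ of size
$n_u$ and a retained set $\D_r$, both nonempty. The loss $l(\w,x)$ is twice
differentiable in $\w\in\mathbb{R}^d$, and $\Ls(\w,\mathcal{S})$ is its average
over $x\in\mathcal{S}$. Norms are Euclidean for vectors and spectral for
matrices. The original model $\ws$ and the retrained model $\wts$ satisfy
\[
\|\ws\|\le C,\qquad \|\wts\|\le C.
\]
In \citet{zhang2024} they minimize $\Ls(\cdot,\D)$ and $\Ls(\cdot,\D_r)$ over
this ball. Write $\Hs_{\w}=\nabla^2\Ls(\w,\D_r)$. Fix a damping coefficient
$\lambda>\|\Hs_{\ws}\|$, and put $\mu=\lambda+\lambda_{\min}>0$, where
$\lambda_{\min}$ is the least eigenvalue of $\Hs_{\ws}$.

\head{The Update.}
Draw $X_1,\dots,X_s$ independently and uniformly from $\D_r$, and set
$\Hs_{t,\lambda}=\nabla^2l(\ws,X_t)+\lambda\I$. Choose a scale $H$ with
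$\|\nabla^2l(\ws,x)+\lambda\I\|\le H$ for all $x\in\D_r$. The LiSSA matrices are
$\tilde{\Hs}^{-1}_{0,\lambda}=\I$ and
$\tilde{\Hs}^{-1}_{t,\lambda}=\I+(\I-\Hs_{t,\lambda}/H)\tilde{\Hs}^{-1}_{t-1,\lambda}$,
and the estimate of the retrained model is
\[
\wt=\ws+\frac{n_u}{(n-n_u)H}\,\tilde{\Hs}^{-1}_{s,\lambda}\nabla\Ls(\ws,\D_u).
\]
With $\g=-\frac{n_u}{n-n_u}\nabla\Ls(\ws,\D_u)$ and
$\vv_t=\tilde{\Hs}^{-1}_{t,\lambda}\g/H$, this reads
\begin{equation}\label{eq:rec}
\wt=\ws-\vv_s,\qquad \vv_0=\frac{\g}{H},\qquad
\vv_t=\frac{\g}{H}+\Big(\I-\frac{\Hs_{t,\lambda}}{H}\Big)\vv_{t-1}.
\end{equation}
Splitting the average over $\D$ into its two parts gives
\begin{equation}\label{eq:g}
\g=\nabla\Ls(\ws,\D_r)-\frac{n}{n-n_u}\nabla\Ls(\ws,\D).
\end{equation}
The released model is $\wt$ plus Gaussian noise whose standard deviation is
proportional to a bound on $\|\wt-\wts\|$. That bound is our subject.

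\section{Methodology}
\head{Existing Studies.}
Suppose the loss has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian.
For $\rho\in(0,1)$ define
\begin{equation}\label{eq:Delta}
\kappa=\frac{\lambda+L}{\mu},\qquad
\Gamma=16\kappa\sqrt{\ln(d/\rho)}+\frac1{16},\qquad
\Delta=\frac{2C(MC+\lambda)}{\mu}+2LC\,\Gamma.
\end{equation}
Theorem~3.6 of \citet{zhang2024} asserts that, for $s\ge2\kappa\ln\kappa$, the
inequality $\|\wt-\wts\|\le\Delta$ holds with probability greater than $1-\rho$.

The proof in their Appendix~A.6 uses two further premises. First, it sets the
gradients at both minimizers to zero. This is automatic inside the ball but can
fail on its boundary. Second, it invokes Lemma~3.6 of \citet{agarwal2017}. That
lemma concerns sample Hessians that are \emph{each} positive definite and are
scaled to have norm at most one, and its bound involves their worst condition
number (see Section~2.1 there). For samples with spectrum in $[\alpha,H]$,
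undoing the scaling gives the leading term $16\alpha^{-1}\sqrt{\ln(d/\rho)}$.
The quantity $\Gamma$ has $\kappa$ in place of $\alpha^{-1}$, a replacement that
requires $\alpha\kappa\ge1$.

\head{Approximation Error.}
We state these premises next to the smoothness assumption.

\begin{assumption}\label{asp:smooth}
For every $x$, the map $\w\mapsto\nabla l(\w,x)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{asp:stat}
$\nabla\Ls(\ws,\D)=\bm{0}$ and $\nabla\Ls(\wts,\D_r)=\bm{0}$.
\end{assumption}
\begin{assumption}\label{asp:curv}
There is $\alpha>0$ with $\nabla^2l(\ws,x)+\lambda\I\succeq\alpha\I$ for all
$x\in\D_r$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asp:smooth}--\ref{asp:curv}, for every $s\ge0$ and every
sequence $X_1,\dots,X_s\in\D_r$,
\begin{equation}\label{eq:main}
\|\wt-\wts\|\;\le\;2C+\frac{2LC}{\alpha}\;\le\;
\frac{2C\lambda}{\mu}+\frac{4LC}{\alpha}.
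\end{equation}
In particular, $\|\wt-\wts\|\le\Delta$ with probability one whenever
$\alpha\Gamma\ge2$.
\end{theorem}

Appendix~\ref{app:main} contains the proof, which cites no other result.

The premise $\alpha\kappa\ge1$ of the published proof gives
$\alpha\Gamma\ge16\sqrt{\ln(d/\rho)}$. This exceeds $13$ for all $d\ge2$ and all
$\rho$, so Theorem~\ref{thm:main} recovers Theorem~3.6 of \citet{zhang2024} with
room to spare. For $d=1$ it exceeds $2$ when $\rho\le0.98$, and as $\rho\to1$
the printed inequality can fail. More generally, the threshold
$\alpha\Gamma\ge2$ is optimal up to a factor of two
(Example~\ref{ex:scale}).

Assumption~\ref{asp:curv} does not require a convex loss. If $\lambda>L$, it
follows from Assumption~\ref{asp:smooth} with $\alpha=\lambda-L$. Since
$\kappa\ge1$, the choice $\lambda\ge L+\frac16$ ensures $\alpha\Gamma\ge2$ for
every $d\ge2$.

\head{Exact Inverse.}
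Theorem~3.4 of \citet{zhang2024} treats the update with the exact inverse and is
the first stage of their proof. Theorem~\ref{thm:main} does not use it. We
record it for completeness; the proof in Appendix~\ref{app:exact} is their
Taylor argument condensed into one identity.

\begin{proposition}[\citealp{zhang2024}]\label{pro:exact}
Suppose the loss has an $M$-Lipschitz Hessian and
$\nabla\Ls(\wts,\D_r)=\bm{0}$. Then
$\hat{\w}=\ws-(\Hs_{\ws}+\lambda\I)^{-1}\nabla\Ls(\ws,\D_r)$ satisfies
$\|\hat{\w}-\wts\|\le2C(MC+\lambda)/\mu$.
\end{proposition}

\section{Practical Consideration}
Each of the two added assumptions can be relaxed at a price. These extensions
play no part in the proof of Theorem~\ref{thm:main}.

\head{Nonconvergence.}
Early stopping or an active norm constraint leaves a residual gradient. In our
argument this changes only the bound on $\|\g\|$.

\begin{proposition}\label{pro:nonconv}
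Suppose Assumptions~\ref{asp:smooth} and~\ref{asp:curv} hold, $n_u\le n/2$, and
both $\|\nabla\Ls(\ws,\D)\|$ and $\|\nabla\Ls(\wts,\D_r)\|$ are at most $G$.
Then, for every $s\ge0$ and every sequence of samples,
\[
\|\wt-\wts\|\le2C+\frac{2LC+3G}{\alpha}.
\]
The right-hand side is at most $\Delta+\Gamma G$ whenever $\alpha\Gamma\ge3$.
\end{proposition}

See Appendix~\ref{app:nonconv} for the proof. For comparison, the bound in
Proposition~4.1 of \citet{zhang2024} is $\Delta+\Gamma G+G/\mu$.

\head{Indefinite Sample Hessians.}
The condition $\lambda>\|\Hs_{\ws}\|$ makes the damped Hessian positive definite
only on average, and the recursion can then diverge (Example~\ref{ex:indef}).
However, the scale $H$ is chosen by the user. Once it is large enough, each
iteration contracts in a moment norm and the same induction applies.

\begin{proposition}\label{pro:indef}
Suppose Assumptions~\ref{asp:smooth} and~\ref{asp:stat} hold and
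$H\ge\big((\lambda+L)^2+L^2\ln(e/\rho)\big)/\mu$. Then, for each $s\ge0$, with
probability greater than $1-\rho$,
\[
\|\wt-\wts\|\le2C+\frac{18LC}{\mu}.
\]
The right-hand side is at most $\Delta$ whenever $\mu\Gamma\ge10$, and in
particular when $d\ge2$ and $\lambda+L\ge1$.
\end{proposition}

This is proved in Appendix~\ref{app:indef}.

\head{Interpreting the Bound.}
When $\alpha\Gamma\ge2$, inequality~\eqref{eq:main} shows that $\Delta\ge2C$,
while the unmodified model already satisfies $\|\ws-\wts\|\le2C$. Thus neither
$\Delta$ nor our bound certifies that the update brings the model closer to the
retrained one. Both certify that it does not stray far. This is why the accuracy
of LiSSA never has to enter the proof.

\section{Related Works}
\subsection{Certified Unlearning}
Newton updates with certificates were developed for convex objectives by
\citet{guo2020} and \citet{sekhari2021}. The nonconvex algorithm and the target
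inequality studied here are due to \citet{zhang2024}. \citet{guocao2026} replace
the single step by trust-region iterations, still taking an operator-norm error
bound for LiSSA as an input. Closest to our viewpoint is a remark of
\citet{mu2025}: an arbitrary point of the feasible set can be certified with
noise of the order of its radius, the same order as in \citet{zhang2024}. The
output perturbation baseline of \citet{koloskova2025} also uses only the
diameter of the ball. Theorem~\ref{thm:main} turns this viewpoint into a proof
of the stated inequality for the actual update, which may leave the ball.

\subsection{Stochastic Inverse Hessians}
LiSSA and the geometric-series bound on its norm are due to
\citet{agarwal2017}. Our induction is that bound written for vectors.
\citet{klochkov2024} analyze LiSSA as stochastic gradient descent. For general
linear stochastic approximation, \citet{durmus2021} distinguish almost sure
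contraction from contraction on average. In the latter case they prove moment
bounds for small step sizes, and they rule out exponential tails by an example
with two-valued random coefficients. Proposition~\ref{pro:indef} and
Example~\ref{ex:indef} adapt these two ideas.

\section{Conclusion}
Under the premises that its published proof uses, the error bound of
\citet{zhang2024} follows from one contraction estimate and the triangle
inequality. The failure probability, the dimension factor, the Lipschitz
constant of the Hessian and the lower bound on the recursion depth can all be
removed. The premises themselves cannot simply be dropped, but they can be
traded for a residual gradient term or a larger Hessian scale.

\begin{thebibliography}{10}

\bibitem[Agarwal et~al.(2017)]{agarwal2017}
N.~Agarwal, B.~Bullins, and E.~Hazan.
Second-order stochastic optimization for machine learning in linear time.
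\emph{JMLR}, 18:1--40, 2017. Numbering as in arXiv:1602.03943.

\bibitem[Durmus et~al.(2021)]{durmus2021}
A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, K.~Scaman, and H.-T.~Wai.
Tight high probability bounds for linear stochastic approximation with fixed
stepsize. In \emph{NeurIPS}, 2021. arXiv:2106.01257.

\bibitem[Guo et~al.(2020)]{guo2020}
C.~Guo, T.~Goldstein, A.~Hannun, and L.~van der Maaten.
Certified data removal from machine learning models. In \emph{ICML}, 2020.

\bibitem[Guo and Cao(2026)]{guocao2026}
J.~Guo and Y.~Cao.
A robust certified machine unlearning method under distribution shift.
arXiv:2601.06967, 2026.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Klochkov and Liu(2024)]{klochkov2024}
Y.~Klochkov and Y.~Liu.
Revisiting inverse Hessian vector products for calculating influence functions.
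arXiv:2409.17357, 2024.

\bibitem[Koloskova et~al.(2025)]{koloskova2025}
A.~Koloskova, Y.~Allouah, A.~Jha, R.~Guerraoui, and S.~Koyejo.
Certified unlearning for neural networks. In \emph{ICML}, 2025.
arXiv:2506.06985.

\bibitem[Mu and Klabjan(2025)]{mu2025}
S.~Mu and D.~Klabjan.
Rewind-to-delete: Certified machine unlearning for nonconvex functions.
In \emph{NeurIPS}, 2025. arXiv:2409.09778.

\bibitem[Sekhari et~al.(2021)]{sekhari2021}
A.~Sekhari, J.~Acharya, G.~Kamath, and A.~T.~Suresh.
Remember what you want to forget: Algorithms for machine unlearning.
In \emph{NeurIPS}, 2021.

\bibitem[Zhang et~al.(2024)]{zhang2024}
B.~Zhang, Y.~Dong, T.~Wang, and J.~Li.
Towards certified unlearning for deep neural networks. In \emph{ICML}, 2024.
Corrected version: arXiv:2408.00920.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
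By \eqref{eq:g} and Assumption~\ref{asp:stat},
$\g=\nabla\Ls(\ws,\D_r)-\nabla\Ls(\wts,\D_r)$, so $\|\g\|\le2LC$.

We claim that $\|\vv_t\|\le\|\g\|/\alpha$ for all $t$. This holds for $t=0$
because $\alpha\le H$. Since $\alpha\I\preceq\Hs_{t,\lambda}\preceq H\I$, the
induction step in \eqref{eq:rec} is
\begin{equation}\label{eq:step}
\|\vv_t\|\le\frac{\|\g\|}{H}+\Big(1-\frac{\alpha}{H}\Big)\frac{\|\g\|}{\alpha}
=\frac{\|\g\|}{\alpha}.
\end{equation}
Hence $\|\wt-\wts\|\le\|\ws-\wts\|+\|\vv_s\|\le2C+2LC/\alpha$.

Finally, $\lambda_{\min}\le L$ by Assumption~\ref{asp:smooth}, and
$\mu\ge\alpha$ by averaging Assumption~\ref{asp:curv} over $\D_r$. Therefore
\begin{equation}\label{eq:2C}
2C\le\frac{2C\lambda}{\mu}+\frac{2LC}{\mu}
\le\frac{2C\lambda}{\mu}+\frac{2LC}{\alpha}.
\end{equation}
This proves \eqref{eq:main}. If $\alpha\Gamma\ge2$, then
$4LC/\alpha\le2LC\,\Gamma$, so the bound is at most $\Delta$.
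\end{proof}

\subsection{Proof of Proposition~\ref{pro:exact}}\label{app:exact}
\begin{proof}
Put $\bm{u}=\ws-\wts$. Stationarity of $\wts$ gives
$\nabla\Ls(\ws,\D_r)=\int_0^1\Hs_{\ws-t\bm{u}}\,\bm{u}\,dt$, so
\[
(\Hs_{\ws}+\lambda\I)(\hat{\w}-\wts)
=\lambda\bm{u}+\int_0^1(\Hs_{\ws}-\Hs_{\ws-t\bm{u}})\,\bm{u}\,dt.
\]
The left side has norm at least $\mu\|\hat{\w}-\wts\|$. The right side has norm
at most $\lambda\|\bm{u}\|+\frac M2\|\bm{u}\|^2\le2C(\lambda+MC)$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:nonconv}}\label{app:nonconv}
\begin{proof}
Now $\|\nabla\Ls(\ws,\D_r)\|\le2LC+G$ and $n/(n-n_u)\le2$, so \eqref{eq:g} gives
$\|\g\|\le2LC+3G$. The induction \eqref{eq:step} is unchanged and yields the
first claim. By \eqref{eq:2C}, this bound is at most
$2C\lambda/\mu+3(2LC+G)/\alpha$, which is at most $\Delta+\Gamma G$ when
$\alpha\Gamma\ge3$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:indef}}\label{app:indef}
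We use Hoeffding's lemma \citep{hoeffding1963}: if a random variable $Z$ takes
values in an interval of length $2L$, then
$\E e^{-\theta Z}\le e^{-\theta\E Z+\theta^2L^2/2}$ for all real $\theta$.

\begin{proof}
Let $q=\ln(e/\rho)>1$. For a fixed unit vector $\bm{z}$, the variable
$Z=\bm{z}^\top\Hs_{t,\lambda}\bm{z}$ lies in $[\lambda-L,\lambda+L]$ and has
mean at least $\mu$. Expanding the square and using $1+y\le e^y$ gives
\[
\|(\I-\Hs_{t,\lambda}/H)\bm{z}\|^2
\le\exp\Big(-\frac{2Z}{H}+\frac{(\lambda+L)^2}{H^2}\Big).
\]
Raise this to the power $q/2$ and apply Hoeffding's lemma with $\theta=q/H$:
\[
\big(\E\|(\I-\Hs_{t,\lambda}/H)\bm{z}\|^q\big)^{1/q}
\le\exp\Big(-\frac{\mu}{H}+\frac{(\lambda+L)^2+qL^2}{2H^2}\Big)
\le e^{-\mu/(2H)}\le1-\frac{\mu}{3H}.
\]
The last step uses $H\ge(\lambda+L)^2/\mu\ge\mu$ and
$e^{-y}\le1/(1+y)\le1-2y/3$ for $0\le y\le\frac12$.

Let $N_t=(\E\|\vv_t\|^q)^{1/q}$. Since $X_t$ is independent of $\vv_{t-1}$,
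conditioning on $\vv_{t-1}$ and applying Minkowski's inequality to
\eqref{eq:rec} give
\[
N_t\le\frac{\|\g\|}{H}+\Big(1-\frac{\mu}{3H}\Big)N_{t-1},
\qquad N_0=\frac{\|\g\|}{H}.
\]
The induction \eqref{eq:step}, with $\mu/3$ in place of $\alpha$, gives
$N_s\le3\|\g\|/\mu\le6LC/\mu$. By Markov's inequality,
$\Pr(\|\vv_s\|>18LC/\mu)\le3^{-q}<\rho$, which proves the first claim.

The first inequality in \eqref{eq:2C} uses only $\lambda_{\min}\le L$. It bounds
$2C+18LC/\mu$ by $2C\lambda/\mu+20LC/\mu$, which is at most $\Delta$ when
$\mu\Gamma\ge10$. If $d\ge2$ and $\lambda+L\ge1$, then
$\mu\Gamma\ge16\sqrt{\ln2}>10$.
\end{proof}

\section{The Unstated Premises Cannot Be Dropped}\label{app:examples}
Each example below satisfies every printed hypothesis of Theorem~3.6 of
\citet{zhang2024} and violates its conclusion. In all three, $C=1$ and $M=0$,
and $\ws$ and $\wts$ are the unique minimizers over the unit ball. We write
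$\bm{e}_1$ for the first coordinate vector.

\begin{example}[Without stationarity]\label{ex:boundary}
Take $d=2$, one retained sample and one unlearned sample, both with loss
$\frac12\|\w-(1+a)\bm{e}_1\|^2$, where $a>0$. Then $\ws=\wts=\bm{e}_1$ and
$L=1$. Choose $\lambda=2$ and $H=3$. Then $\alpha=\mu=3$ and $\kappa=1$, so
every $s$ is allowed. We get $\g=a\bm{e}_1$ and $\vv_s=a\bm{e}_1/3$. The error
is $a/3$, while $\Delta$ does not depend on $a$. The exact update also has error
$a/3$, so Proposition~\ref{pro:exact} needs stationarity too.
\end{example}

\begin{example}[With indefinite samples]\label{ex:indef}
Let $d=2^s$. The retained set has $2^d$ samples, with losses
$\frac12\w^\top\bm{S}\w$, where $\bm{S}$ ranges over the diagonal matrices with
diagonal entries in $\{7,-6\}$. Thus $\Ls(\w,\D_r)=\frac14\|\w\|^2$ and
$\wts=\bm{0}$. Let $\bm{b}=(1,\dots,1)/(2\sqrt d)$, and take one unlearned
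sample with loss $-2^{d-1}\langle\bm{b},\w\rangle$. Then $\ws=\bm{b}$, both
minimizers are interior, and $\g=\bm{b}/2$. Choose $L=7$, $\lambda=1$ and $H=8$,
so that $\kappa=16/3$.

Every coordinate of $\g/H$ equals $1/(32\sqrt d)$. The diagonal entries of
$\I-\Hs_{t,\lambda}/H$ equal $0$ or $13/8$ with equal probability, independently
over coordinates and iterations. With probability $1-(1-1/d)^d>\frac12$, some
coordinate is multiplied by $13/8$ in all $s$ iterations. On this event,
\[
\|\wt-\wts\|\ge\|\vv_s\|-\|\bm{b}\|
\ge\frac1{32}\Big(\frac{13}{8\sqrt2}\Big)^s-\frac12.
\]
This grows exponentially in $s$, whereas $\Delta=O(\sqrt s)$ for
$\rho=\frac12$. The printed conclusion therefore fails for all large $s$.
\end{example}

\begin{example}[With $\alpha\Gamma<1$]\label{ex:scale}
In any dimension and for $\tau>0$, take one retained sample with loss
$\frac\tau2\|\w+\bm{e}_1\|^2$ and one unlearned sample with loss
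$\frac\tau2\|\w-3\bm{e}_1\|^2$. Then $\ws=\bm{e}_1$ and $\wts=-\bm{e}_1$ are
stationary, and $L=\lambda_{\min}=\tau$. Choose $\lambda=2\tau$, so that
$\alpha=\mu=3\tau$ and $\kappa=1$. Here $\g=2\tau\bm{e}_1$, and for any
$H\ge\alpha$ the recursion \eqref{eq:rec} gives
\[
\|\wt-\wts\|=\frac43+\frac23\Big(1-\frac{\alpha}{H}\Big)^{s+1},
\qquad
\Delta=\frac43+\frac23\,\alpha\Gamma.
\]
If $\alpha\Gamma<1$, the error exceeds $\Delta$ for any fixed $s$ once $H$ is
large enough. Since $\Gamma$ does not depend on $\tau$, the product
$\alpha\Gamma$ takes every positive value. So the constant $2$ in the condition
$\alpha\Gamma\ge2$ cannot be replaced by any constant below $1$. Taking $d=1$,
$\tau=\frac13$ and $\rho$ close to $1$ gives a failure even with
$\alpha\kappa=1$.
\end{example}

\end{document}
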